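# Identification of Nonnegative Systems Without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a summable nonnegative impulse response $h$, of unknown order and with $h_0>0$, from one noisy record of length $N$. The system starts at rest and the input is a strictly positive finite sum of sinusoids. We characterize the responses that such an input identifies. The first $r$ harmonics of an irrational frequency identify exactly those with at most $r$ nonzero coefficients, wherever these are located. At such a response, under regular noise, the local minimax rate in a tapered $\ell^1$ norm is $(q+\sqrt N\,q'^{-3/2})^{-1/2}$, where $q\le N^{1/5}<q'$ are consecutive continued fraction denominators of the frequency. No input whose frequencies have rank $d$ allows a rate better than $N^{-d/(2d+8)}$. The unpenalized minimum I-divergence fit of all $N+1$ coefficients attains this rate for explicit inputs with badly approximable frequencies, sparse responses, and noise with bounded fourth moments. For arbitrary frequencies, and $\sum\sqrt k\,h_k<\infty$, its error is within a factor $\sqrt{\log N}$ of the lower bound.

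## I. Introduction

An experiment reveals only those features of a system that its input excites. A constant plus $r$ sinusoids is persistently exciting of order $2r+1$, and cannot identify an impulse response with more than $2r+1$ free coefficients [3]. Consistency results for these *multisine* inputs accordingly bound the order of the model by the number of spectral lines, see e.g. [4]. The goal of this paper is to show that, for nonnegative systems started at rest, sparsity can take the place of a bound on the order, and to determine the accuracy that is then achievable.

Our starting point is the work of Finesso and Spreij [1], who fit a nonnegative impulse response with as many coefficients as there are sampling times by minimizing the I-divergence. They give a convergent algorithm. They also give large sample results when the horizon is fixed, the number of experiments grows, and all true coefficients are positive. For a single experiment they observe that minimizers typically lie on the boundary. In the sequel [2] the order is fixed. We treat one experiment, a growing horizon, and an unrestricted order. In this regime the boundary is what makes identification possible.

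Throughout, the input is a strictly positive multisine and the true response is summable with $h_0>0$. The observations are independent with bounded variances, and lower bounds assume a standard regularity condition on their laws. There are three groups of results.

1. *Identifiability.* Confidence sets valid for all nonnegative systems of bounded gain can shrink to $h$ if and only if no other such system has the same frequency response at the input frequencies (Theorems 3.2 and 5.3, Proposition 5.2). The first $r$ harmonics of an irrational frequency identify every response with at most $r$ nonzero coefficients, and no $r$ sinusoids identify all those with $r+1$.

2. *Rates.* For these inputs and responses we find the local minimax rate for every irrational frequency and every $N$ (Theorems 4.6 and 5.3). For the golden mean it is $N^{-1/10}$. No multisine whose frequencies generate a group of rank $d$ allows a rate better than $N^{-d/(2d+8)}$ (Theorem 4.3).

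3. *The estimator of* [1]. With no penalty and no order selection, it comes within a factor $\sqrt{\log N}$ of the lower bound for every multisine, provided $\sum\sqrt k\,h_k<\infty$ (Theorem 6.2). For explicit inputs with badly approximable frequencies, sparse responses, and bounded fourth moments, it attains $N^{-d/(2d+8)}$ exactly (Theorem 6.3). Neither another estimator nor another input of the same rank improves this rate.

The constants depend on the input and on $h$, in particular on the locations of its nonzero coefficients. The lower bounds concern procedures that must also work at nearby nonnegative responses, sparse or not.

That a nonnegative measure with $r$ atoms is determined by $2r+1$ trigonometric moments goes back to Carathéodory [5]. It was used for sparse recovery in [6], [7], and we use the same polynomials. Stability results such as [8], [9] concern a fixed grid or allow atoms to be displaced. Here the admissible locations are dense in the circle, and an arbitrarily small displacement changes the lag of a coefficient. Slawski and Hein [10] and Meinshausen [11] showed that sign constraints can replace a penalty. Their estimation bounds involve restricted eigenvalue or separation constants, which tend to zero under a multisine. Kernel regularized identification with positivity is studied in [12]. The additional mechanism here is the start-up transient, which limits how far mass can move. Diophantine approximation decides how far it must move to go unnoticed in the steady state.

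The paper is organized as follows. Section II states the problem and introduces a modulus that measures its difficulty. Section III decides when the modulus tends to zero, and Section IV computes its order. Section V gives its statistical meaning. Section VI analyzes the minimum I-divergence estimator.

## II. Problem statement and preliminary results

A causal system at rest, with impulse response $g$, maps the input $u$ to
$$(g*u)_t=\sum_{k=0}^tg_ku_{t-k},\qquad t\ge0 .$$
We call $k$ a *lag*, and a lag with $g_k\neq0$ a *tap*. Let $\mathcal H$ be the set of nonnegative summable sequences, $\delta_k$ the unit impulse at lag $k$, and $\mathrm e(x)=\exp(2\pi ix)$. The following condition is always in force.

**Condition 2.1.** The input is real, satisfies $\inf_tu_t>0$, and has the form
$$u_t=\sum_{\omega\in\Omega}c_\omega\,\mathrm e(\omega t),\qquad c_\omega\ne0, \tag{2.1}$$
with $\Omega\subset\mathbb R/\mathbb Z$ finite. The true response $h$ belongs to $\mathcal H$, and $h_0>0$.

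Thus $0\in\Omega=-\Omega$, and $y=h*u$ is bounded away from zero and infinity. We write $\bar u_t$ for the expression (2.1) at any $t\in\mathbb Z$. Nonnegative noisy versions $Y_0,\dots,Y_N$ of $y_0,\dots,y_N$ are observed. The problem of [1], for one experiment, is as follows.

**Problem 2.2.** Minimize over $(g_0,\dots,g_N)\in\mathbb R_+^{N+1}$
$$F(g)=\sum_{t=0}^N\Big(Y_t\log\frac{Y_t}{(g*u)_t}-Y_t+(g*u)_t\Big).$$

A minimizer exists because $F$ is lower semicontinuous and coercive. We denote any minimizer, extended by zeros, by $\hat h$.

The last coefficients affect only a few outputs, so we measure errors with a taper. For a real sequence $v$ put
$$v^{[\ell]}_k=(1-k/\ell)_+v_k,\qquad \|v\|_N=\|v^{[N+1]}\|_1,\qquad E_N(v)^2=\sum_{t=0}^N(v*u)_t^2 .$$
Following [13], [14], define the local modulus
$$\mu_N(h)=\sup\{\|g-h\|_N:\ g\in\mathcal H,\ E_N(g-h)\le1\}.$$
By convexity of $\mathcal H$,
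$$\|g-h\|_N\le\max\{1,E_N(g-h)\}\,\mu_N(h),\qquad g\in\mathcal H. \tag{2.2}$$

For $\omega\in\Omega$ we use the transforms
$$\Phi v(\omega)=\sum_{k\ge0}v_k\mathrm e(-k\omega),\qquad S_tv(\omega)=\sum_{k\le t}v_k\mathrm e(-k\omega),\qquad \Phi_\ell v=\Phi v^{[\ell]}=\frac1\ell\sum_{t<\ell}S_tv .$$
In this notation
$$(v*u)_t=\sum_{\omega}c_\omega\,\mathrm e(\omega t)\,S_tv(\omega). \tag{2.3}$$

**Convention 2.3.** For functions on $\Omega$, $|\cdot|$ is the maximum norm. The constants $c,C>0$ do not depend on $N$ and may change from line to line. The distance from $x\in\mathbb R^d$ to $\mathbb Z^d$ is denoted by $\langle x\rangle$.

**Lemma 2.4.** *(a) For every real sequence $v$, interval $I$ of times, and $\omega\in\Omega$,*
$$\Big|\sum_{t\in I}\mathrm e(-\omega t)(v*u)_t-c_\omega\sum_{t\in I}S_tv(\omega)\Big|\le C\sum_{k\le\max I}|v_k| .$$
*(b) If $g\in\mathcal H$ and $E_N(g-h)\le1$, then $\sum_{k\le N}g_k\le C$ and $|\Phi_\ell(g-h)|\le C\ell^{-1/2}$ for $1\le\ell\le N+1$.*

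*The constants depend only on $u$ and, in (b), on a bound for $\|h\|_1$.*

*Proof.* By (2.3), the difference in (a) equals
$$\sum_{\omega'\ne\omega}c_{\omega'}\sum_kv_k\,\mathrm e(-k\omega')\sum_{t\in I,\ t\ge k}\mathrm e((\omega'-\omega)t),$$
and the geometric sums are bounded. For (b), note that $(\inf u)\sum_{k\le N}g_k\le(g*u)_N\le y_N+1$. Then apply (a) on $[0,\ell)$ and the Cauchy–Schwarz inequality. $\square$

## III. Identifiability

We say that $\Omega$ *determines* $h$ if $g\in\mathcal H$ and $\Phi g=\Phi h$ imply $g=h$. This is a property of the steady state only. The next lemma shows that the transient turns it into stability.

**Lemma 3.1.** *Suppose that $\Omega$ determines $h$, and let $\varepsilon_\ell\to0$. If $g^N\in\mathcal H$ satisfies $|\Phi_\ell(g^N-h)|\le\varepsilon_\ell$ for $\ell=N+1$ and for all powers of two $\ell\le N$, then $\|g^N-h\|_N\to0$.*

*Proof.* The inequalities at $\omega=0$ bound each coordinate of $g^N$. Let $g$ be a coordinatewise limit along a subsequence. Then $|\Phi_\ell(g-h)|\le\varepsilon_\ell$ for every power of two. Letting $\ell\to\infty$, first at $\omega=0$, gives $g\in\mathcal H$ and $\Phi g=\Phi h$. Hence $g^N\to h$ coordinatewise.

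The inequality for $\ell=N+1$ and $\omega=0$ shows that the total mass of $(g^N)^{[N+1]}$ tends to $\|h\|_1$. Scheffé's lemma completes the proof. $\square$

**Theorem 3.2.** *If $\Omega$ determines $h$, then $h$ has at most $|\Omega|$ taps and $\mu_N(h)\to0$. Otherwise $\liminf\mu_N(h)>0$.*

*Proof.* On real sequences $\Phi$ has real rank $|\Omega|$. If $h$ has more than $|\Omega|$ taps, there is therefore a nonzero, finitely supported $v$ with
$$\Phi v=0,\qquad h+v\ge0. \tag{3.1}$$
Together with Lemmas 2.4(b) and 3.1, this proves the first assertion.

Such a $v$ also exists if $h$ has finitely many taps and $\Phi g=\Phi h$ for some $g\ne h$ in $\mathcal H$. Choose $L$ such that $g$ and $h$ differ on $[0,L]$. Richter's theorem [15] states that the integrals of finitely many integrable functions against a nonnegative measure are reproduced by a finitely supported nonnegative measure on the same set. Apply it to the restriction of $g$ to $(L,\infty)$.

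By (2.3) and (3.1), $v*u$ vanishes eventually, so $E_N(v)$ is bounded. Now (2.2), with $g=h+v$, bounds $\mu_N(h)$ from below. $\square$

We next introduce the polynomials used in the rest of the paper. Let $\alpha\in\mathbb R^d$ be such that the points $k\alpha$ are distinct modulo $\mathbb Z^d$, and let $A$ be a finite nonempty set of lags. With $\phi(x)=\sum_{l=1}^d\sin^2\pi x_l$, put
$$P_A(x)=\prod_{i\in A}\phi(x-i\alpha),\qquad P_i(x)=\prod_{j\in A\setminus\{i\}}\frac{\phi(x-j\alpha)}{\phi(i\alpha-j\alpha)} . \tag{3.2}$$
These involve only characters $\mathrm e(n\cdot x)$ with $|n|_1\le|A|$ and $|n|_1\le|A|-1$ respectively. Moreover $P_A(x)\ge c\min_{i\in A}\langle x-i\alpha\rangle^2$. The polynomial $P_i$ equals one at $i\alpha$ and vanishes to second order at the other points $j\alpha$, $j\in A$.

**Corollary 3.3.** *Let $\Omega=\{0,\pm\omega_1,\dots,\pm\omega_r\}$ have $2r+1$ elements.*

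1. *Some response with $h_0>0$ and at most $r+1$ taps is not determined.*
2. *If $\omega_l=l\alpha$ with $\alpha$ irrational, $h$ is determined if and only if it has at most $r$ taps.*
3. *If $1,\omega_1,\dots,\omega_r$ are rationally independent, $h$ is determined if and only if it has one tap.*
4. *If the input is periodic, no $h$ is determined.*

*Proof.* (1) The $2r+2$ coefficients of $\prod_{\omega\in\Omega}(X-\mathrm e(-\omega))$ form a real sequence $v$ with $v_0\ne0$ and $\Phi v^+=\Phi v^-$. If one of $v^\pm$ has at most $r$ taps, add $\delta_0$ to both. Otherwise both have $r+1$ taps, and we take the one containing lag $0$.

(2) and (3). Let $\omega_l=l\alpha$, and let the set $A$ of taps of $h$ have at most $r$ elements. If $\Phi g=\Phi h$, then $\sum g_kP_A(k\alpha)=0$, so $g$ vanishes outside $A$. The $P_i$ then give $g=h$. This proves sufficiency in (2) and, on taking $r=1$, in (3).

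Conversely, let $h$ be determined, and let $\mathcal C$ be the convex cone generated by the $\Phi\delta_k$. Then $\Phi h$ is a boundary point of $\mathcal C$ in its span. Otherwise $\Phi h-\varepsilon\Phi\delta_k\in\mathcal C$ for some $\varepsilon>0$ and some $k$ that is not a tap. A supporting hyperplane gives a nonzero real trigonometric polynomial that is nonnegative at all lags and zero at the taps.

In (2) this polynomial has degree at most $r$ and, by density, is nonnegative on the circle. It therefore has at most $r$ distinct zeros. In (3) it is a nonnegative function $a+\sum_l a_l\cos(2\pi x_l+\varphi_l)$ on the $r$-torus. Vanishing fixes one of the coordinates $x_l=k\omega_l$, which can happen for only one $k$.

(4) Move mass from lag $0$ to a lag equal to the period. $\square$

**Remark 3.4.** Both nonnegativity and the start from rest are needed. Without the sign constraint, the sequence $v$ in the proof of (1) can be added to any $h$. If the input had been on since $t=-\infty$, we could move the mass $h_0$ to a lag $k\ge1$ with $|\mathrm e(k\omega)-1|\le1/N$ for all $\omega\in\Omega$. The change in the record would tend to zero in Euclidean norm.

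## IV. Asymptotics of the modulus

The *rank* $d$ of the input is the rank of the subgroup of $\mathbb R/\mathbb Z$ generated by $\Omega$. It is at most the number of sinusoids. There are an integer $D\ge1$, a vector $\alpha\in\mathbb R^d$, and $n_\omega\in\mathbb Z^d$ such that $D\omega=n_\omega\cdot\alpha$ modulo one for all $\omega\in\Omega$.

**Lemma 4.1.** *Let $(\lambda_i)$ be a finite probability vector, let $j_i\ge1$ be integers, and let $\vartheta_i\in j_i\alpha+\mathbb Z^d$. Then $\mu_N(h)\ge c/B$, where*
$$B=\sum_i\lambda_i\sqrt{j_i}+\sqrt N\Big(\Big|\sum_i\lambda_i\vartheta_i\Big|+\sum_i\lambda_i|\vartheta_i|^2\Big)$$
*and $c$ depends only on the input and $h_0$.*

*Proof.* For $v=\sum_i\lambda_i\delta_{Dj_i}-\delta_0$ we have
$$(v*u)_t=\sum_\omega c_\omega\mathrm e(\omega t)\sum_i\lambda_i\big(\mathrm e(-n_\omega\cdot\vartheta_i)-1\big)-\sum_i\lambda_i\bar u_{t-Dj_i}\mathbf 1_{t<Dj_i}.$$
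Taylor's formula and the triangle inequality give $E_N(v)\le CB$. Take $g=h+\varepsilon v$ with $\varepsilon=\min\{h_0,1/C\}/B$. Since $B\ge1$, we have $g\in\mathcal H$, $E_N(g-h)\le1$, and $\|g-h\|_N\ge\varepsilon$. $\square$

Dirichlet's theorem supplies a small $\vartheta_i$, but causality forbids cancelling it with the opposite lag. The next lemma shows that cancellation is nevertheless always possible.

**Lemma 4.2.** *Let $d\ge1$, let $Q$ be sufficiently large, and put $\tau=Q^{-1/d}$. For every $\alpha\in\mathbb R^d$ there are $\lambda_i,j_i,\vartheta_i$ as above with*
$$\sum\lambda_i\sqrt{j_i}\le C\sqrt Q,\qquad\Big|\sum\lambda_i\vartheta_i\Big|+\sum\lambda_i|\vartheta_i|^2\le C\tau^2,$$
*where $C$ depends only on $d$.*

*Proof.* The lattice $\Lambda=\{(j/Q,(j\alpha-n)/\tau):j\in\mathbb Z,\ n\in\mathbb Z^d\}$ has covolume one. We claim that for every $x_*\in\mathbb R^d$ there is a point $(s,x)\in\Lambda$ with
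$$s>0,\qquad\sqrt s+|x|^2-2x\cdot x_*\le C. \tag{4.1}$$
Rotate $\mathbb R^d$ so that $x_*$ lies on the first axis, and put $L=\max\{1,|x_*|\}$. For a large constant $M=M(d)$ consider the box
$$\mathcal B=\{|s|\le M,\ |x_1|\le M/L,\ |x_l|\le M\text{ for }l\ge2\}.$$

Suppose that $\mathcal B$ contains a nonzero lattice point. That point has $s\neq0$, since otherwise $|x|\ge1/\tau>M\sqrt d$. After a change of sign it satisfies (4.1) with $C=\sqrt M+dM^2+2M$.

Otherwise all successive minima of $\mathcal B$ are at least one. By Minkowski's second theorem [16], their product is at most $2^{d+1}/\operatorname{vol}\mathcal B=LM^{-d-1}$, and hence so is the largest. Rounding coordinates with respect to $d+1$ independent lattice vectors that realize the minima shows that every translate of $\frac{d+1}2LM^{-d-1}\mathcal B$ meets $\Lambda$. For $M$ large, this box has half-widths at most $\kappa=L/(2\sqrt d)$. Centering it at $(2\kappa,x_*)$ gives a lattice point with $0<s\le3L/2$ and $|x-x_*|\le L/2$. For this point the left side of (4.1) is at most $\sqrt{3L/2}+L^2/4-|x_*|^2\le2$. The claim follows.

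Only finitely many lattice points satisfy (4.1) for some $|x_*|\le1/\tau$. The minimax theorem gives a probability vector on these points such that
$$\sum\lambda_i(\sqrt{s_i}+|x_i|^2)+\frac2\tau\Big|\sum\lambda_ix_i\Big|\le C .$$
Take $j_i=Qs_i$ and $\vartheta_i=\tau x_i$. $\square$

**Theorem 4.3.** *For every input of rank $d\ge1$ and every $h$, we have $\mu_N(h)\ge cN^{-d/(2d+8)}$.*

*Proof.* Combine Lemmas 4.1 and 4.2 with $Q=N^{d/(d+4)}$, for which $\sqrt N\tau^2=\sqrt Q$. $\square$

We turn to inputs for which the modulus can be computed. In each case we specify a rate $\rho_N$ and a set $\mathcal L_N$ of critical times.

**Condition 4.4.** We have $\Omega=\{n\cdot\alpha:n\in\mathbb Z^d,\ |n|_1\le r\}$, where $r\ge1$ and $1,\alpha_1,\dots,\alpha_d$ are rationally independent, and one of the following holds.

(a) $d=1$. With $q\le N^{1/5}<q'$ the consecutive denominators of convergents of $\alpha$, put
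$$\rho_N=\big(q+\sqrt N\,q'^{-3/2}\big)^{-1/2},\qquad\mathcal L_N=\{q,\lceil q'/2\rceil\}.$$

(b) $\alpha$ is badly approximable, that is, $\langle j\alpha\rangle\ge cj^{-1/d}$ for all $j\ge1$. With $Q$ the least power of two not smaller than $N^{d/(d+4)}$, put
$$\rho_N=N^{-d/(2d+8)},\qquad\mathcal L_N=\{Q\}.$$

An example of (b) is $\alpha_l=2^{l/(d+1)}$, see [17]. In case (a) we use the following standard facts about consecutive convergents $p/q$ and $p'/q'$ [17].

- The errors $\beta=q\alpha-p$ and $\beta'=q'\alpha-p'$ have opposite signs, $|\beta'|<|\beta|$, and $1/(2q')<|\beta|<1/q'$.
- We have $\langle j\alpha\rangle\ge1/(2q)$ for $1\le j<q$.

**Lemma 4.5.** *Assume Condition 4.4. Let $h^0\in\mathcal H$ vanish outside a nonempty set $A$ of at most $r$ lags. If $w\in\mathcal H$ satisfies*
$$|\Phi w-\Phi h^0|\le RN^{-1/2},\qquad\sum_{k\ge\ell}w_k\le R\ell^{-1/2}\quad(\ell\in\mathcal L_N), \tag{4.2}$$
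*then $\|w-h^0\|_1\le CR\rho_N$, where $C$ depends only on $\alpha$, $r$ and $A$.*

*The same conclusion holds for $w=g^{[N+1]}$, $g\in\mathcal H$, if $|\Phi_\ell g-\Phi h^0|\le R\ell^{-1/2}$ for $\ell=N+1$ and for $\ell\in\mathcal L_N\cap[1,N]$.*

*Proof.* The second assertion follows from the first. Indeed, $\sum_{k\ge\ell}g_k^{[N+1]}\le\Phi_{N+1}g(0)-\Phi_\ell g(0)$ for $\ell\le N$, and the sum vanishes for $\ell>N$.

Put $\epsilon=RN^{-1/2}$, so that $\epsilon\le CR\rho_N$. For each lag $k$ let $i(k)\in A$ minimize $\langle(k-i)\alpha\rangle$, and let $\theta_k$ be a shortest vector in $(k-i(k))\alpha+\mathbb Z^d$. Testing (4.2) with the polynomials (3.2) gives
$$\sum_kw_k|\theta_k|^2\le C\epsilon,\qquad|w_i-h_i^0|\le C\Big(\epsilon+\sum_{k\notin A}w_k\Big)\quad(i\in A). \tag{4.3}$$
It remains to bound the mass outside $A$. By (4.3), the lags $k\le\max A$ outside $A$ carry mass at most $C\epsilon$.

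In case (b), the lags $k<Q$ outside $A$ have $|\theta_k|\ge cQ^{-1/d}$. The mass outside $A$ is thus at most $C\epsilon Q^{2/d}+RQ^{-1/2}\le CR\rho_N$.

In case (a), fix $i\in A$ and consider the lags $k=i+j>\max A$ with $i(k)=i$. Let $W$ be their total mass. Those with $j<q$ have $|\theta_k|\ge1/(2q)$. Since $q^5\le N$,
$$W\le C\epsilon q^2+Rq^{-1/2}\le CRq^{-1/2}.$$
This suffices if $N\le q^2q'^3$, so assume $N>q^2q'^3$. Testing (4.2) with $P_i(x)\sin2\pi(x-i\alpha)$, and using (4.3) for the Taylor remainders, gives
$$\Big|\sum w_k\theta_k\Big|\le C\epsilon, \tag{4.4}$$
the sum being over the lags under consideration. Using $j\alpha=jp/q+j\beta/q$, we split these lags into three classes.

- If $j>q'/2$, the mass is at most $CRq'^{-1/2}$. By (4.3) and Cauchy–Schwarz, $\sum w_k|\theta_k|\le CR(q'N)^{-1/4}$ on this class.
- If $j\le q'/2$ and $q\nmid j$, then $|\theta_k|\ge1/(2q)$. The mass is at most $C\epsilon q^2$, and $\sum w_k|\theta_k|\le C\epsilon q$.
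- If $j\le q'/2$ and $q\mid j$, then $\theta_k=j\beta/q$. These numbers all have the same sign, and $|\theta_k|\ge1/(2q')$.

By (4.4), the third class has mass at most $Cq'(\epsilon q+R(q'N)^{-1/4})$. Hence
$$W\le CR\big(q'^{-1/2}+qq'N^{-1/2}+q'^{3/4}N^{-1/4}\big).$$
The last term dominates because $q^4q'\le N<q'^5$, and it is at most $C\rho_N$. $\square$

**Theorem 4.6.** *Assume Condition 4.4. If $h$ has at most $r$ taps, then*
$$c\rho_N\le\mu_N(h)\le C\rho_N .$$
*More generally, suppose that $h$ has mass $\eta\le1$ outside a nonempty set $A$ of at most $r$ lags. Then $\mu_N(h)\le C\rho_{N'}$, where $N'=\min\{N,\lfloor\eta^{-2}\rfloor\}$ and $C$ depends only on $u$, $A$ and a bound for $\|h\|_1$.*

*Proof.* Let $h^0$ be the restriction of $h$ to $A$, and let $g\in\mathcal H$ satisfy $E_N(g-h)\le1$. By Lemma 2.4(b),
$$|\Phi_\ell g-\Phi h^0|\le C(\ell^{-1/2}+\eta),\qquad\ell\le N+1.$$
Lemma 4.5, with $N'$ in place of $N$, gives $\|g^{[N'+1]}-h^0\|_1\le C\rho_{N'}$. The nonnegative sequence $g^{[N+1]}-g^{[N'+1]}$ has mass at most $CN'^{-1/2}$, and $\|h^{[N+1]}-h^0\|_1\le\eta+C/N$. This proves both upper bounds.

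The lower bound in case (b) is Theorem 4.3. In case (a), let $N$ be so large that $q>1$, and put $a=\lfloor q'/q\rfloor\ge q'/(2q)$. For an integer $1\le n\le a$, apply Lemma 4.1 with
$$j_1=q,\quad\vartheta_1=\beta,\qquad j_2=q'-nq,\quad\vartheta_2=\beta'-n\beta .$$
The $\vartheta_i$ have opposite signs, and $n|\beta|\le|\vartheta_2|\le2n|\beta|$. Choose the weights so that $\sum\lambda_i\vartheta_i=0$. Then $\lambda_2\le1/n$ and $\sum\lambda_i\vartheta_i^2=|\vartheta_1\vartheta_2|\le2n/q'^2$. Hence
$$B\le\sqrt q+\sqrt{q'}/n+2n\sqrt N/q'^2 .$$
The choice $n=\min\{a,\lfloor(q'^5/N)^{1/4}\rfloor\}$ gives $B\le C(\sqrt q+N^{1/4}q'^{-3/4})\le C/\rho_N$. $\square$

**Example 4.7.** Let $u_t=3+\cos2\pi\alpha t+\cos4\pi\alpha t$, and let $h$ consist of a direct path and one echo with arbitrary delay. Then $\mu_N(h)$ has the order of $\rho_N$ in case (a), which tends to zero for every irrational $\alpha$.

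At $N=q^2q'^3$ we have $\rho_N=2^{-1/2}N^{-1/10}(q'/q)^{3/10}$. Thus $\rho_N=O(N^{-1/10})$ exactly when $\alpha$ has bounded partial quotients. If $q'\le Cq^\nu$ for all convergents, then $\rho_N=O(N^{-1/(6\nu+4)})$. For the golden mean, further echoes of total mass $\eta$ raise the modulus to at most $C(N^{-1/10}+\eta^{1/5})$.

## V. Statistics

Fix $K>\|h\|_1$, and put
$$\mathcal H_K=\{g\in\mathcal H:\|g\|_1\le K\},\qquad\mathcal U_N=\{g\in\mathcal H_K:E_N(g-h)\le1\}.$$
The next condition is assumed in the rest of the paper.

**Condition 5.1.** Under the law $\mathbb P_g$, $g\in\mathcal H_K$, the $Y_t$ are independent and nonnegative, with mean $(g*u)_t$ and variance at most $\sigma^2$.

We call the noise *regular* if, in addition, the law of $Y_t$ is a fixed function of its mean, and this function is locally Lipschitz on $(0,\infty)$ in Hellinger distance. Poisson counts are regular. So is the multiplicative model of [1] with i.i.d. factors of mean one, finite variance, and finite Fisher information for scale.

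**Proposition 5.2.** *Let the noise be regular. There is $c>0$ such that every estimator $\tilde h$ satisfies*
$$\sup_{g\in\mathcal U_N}\mathbb P_g\big(\|\tilde h-g\|_N\ge c\mu_N(h)\big)\ge2/5 .$$
*Every confidence set with coverage at least $9/10$ on $\mathcal U_N$ has $\|\cdot\|_N$-diameter at least $c\mu_N(h)$ with $\mathbb P_h$-probability at least $7/10$.*

*Proof.* This is Le Cam's two point argument. Choose $g\in\mathcal H$ with $E_N(g-h)\le1$, $\|g-h\|_N\ge\mu_N(h)/2$, and $g_k=h_k$ for $k>N$. By Lemma 2.4(b), $g'=h+\varepsilon(g-h)$ belongs to $\mathcal U_N$ for a small fixed $\varepsilon$. Its outputs lie in a fixed compact subset of $(0,\infty)$.

Squared Hellinger distances are subadditive over products. The total variation distance between $\mathbb P_h$ and $\mathbb P_{g'}$ is therefore at most $C\varepsilon\le1/10$. No estimate is at distance less than $\varepsilon\mu_N(h)/4$ from both responses, which gives the first claim. Under $\mathbb P_h$ the confidence set contains both with probability at least $7/10$, which gives the second. $\square$

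For the converse we use a multiscale criterion in the spirit of [18],
$$G_N(g)=\max_{\ell,\ \omega\in\Omega}\frac{\sqrt\ell}{\kappa_\ell}\,\Big|\frac1{c_\omega\ell}\sum_{t<\ell}\mathrm e(-\omega t)Y_t-\Phi_\ell g(\omega)\Big| .$$
Here $\ell$ ranges over $N+1$ and $\mathcal L_N\cap[1,N]$, with $\kappa_\ell=1$, and over the remaining powers of two up to $N$, with $\kappa_\ell=1+\log_2\ell$. For inputs outside Condition 4.4 we take $\mathcal L_N=\emptyset$. The function $G_N$ is convex and coercive on $\mathbb R_+^{N+1}$. Let $h^\circ$ be a minimizer, and put $\mathcal C_N(x)=\{g\in\mathcal H_K:G_N(g)\le x\}$.

**Theorem 5.3.** *Let $x\ge1$. The set $\mathcal C_N(x)$ has coverage at least $1-C/x^2$ on $\mathcal H_K$, where $C$ depends only on $u,K,\sigma$.*

1. *If $\Omega$ determines $h$, there is a sequence tending to zero that bounds the diameter of $\mathcal C_N(x)$ whenever this set contains $h$.*
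2. *If Condition 4.4 holds and $h$ has at most $r$ taps, this sequence can be taken to be $C'x\rho_N$. Moreover*
$$\sup_{g\in\mathcal U_N}\mathbb P_g\big(\|h^\circ-g\|_N>C'x\rho_N\big)\le C/x^2 .$$

*Proof.* Under $\mathbb P_g$, the expression inside the absolute value in $G_N(g)$ has variance at most $C/\ell$. By Lemma 2.4(a) its mean is $O(1/\ell)$. Since $\sum_\ell\kappa_\ell^{-2}\le C$, Chebyshev's inequality gives $\mathbb P_g(G_N(g)>x)\le C/x^2$.

If $G_N(g)\le x$ and $G_N(g')\le x$, then $|\Phi_\ell(g-g')|\le2x\kappa_\ell\ell^{-1/2}$ at all the times $\ell$ used. The diameter bounds follow from Lemmas 3.1 and 4.5.

Finally, let $g\in\mathcal U_N$ and $G_N(g)\le x$. Then $G_N(h^\circ)\le x$. By Lemma 2.4(b), Lemma 4.5 applies to both $g$ and $h^\circ$, with $h^0=h$ and $R=Cx$. $\square$

Under regular noise and the assumptions of part 2, $\rho_N$ is therefore the minimax rate on $\mathcal U_N$. It is also the smallest order of diameter, at $h$, of a confidence set valid on $\mathcal H_K$.

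## VI. The minimum I-divergence estimator

We now work under $\mathbb P_h$. Put $v=\hat h-h$, $z=v*u$, $\xi_t=(Y_t-y_t)/y_t$, and
$$f_t(x)=x-Y_t\log(1+x/y_t).$$
Then $F(g)-F(h)=\sum_tf_t\big(((g-h)*u)_t\big)$.

Cut $\{0,\dots,N\}$ into consecutive blocks $I_1,\dots,I_J$, with lengths $\ell_j$ equal to
$$1,\,2,\,\dots,\,2^{p-1},\ L,\ 2^{p-1},\,\dots,\,2,\,1,\qquad2^p\le L<2^{p+2}.$$
Thus $J\le C\log N$. Let $I_j^*$ be the union of $I_j$ and its neighbours. We write $\|z\|_I$ for the Euclidean norm on $I$, and $h(I)=\sum_{k\in I}h_k$. The error on block $j$ is measured by
$$V_j=\max_{t\in I_j}|S_tv|+\sum_{k\in I_j}|v_k|,\qquad b_j=\ell_j^{1/2}V_j .$$

The noise on block $j$ is measured by $\zeta_j$. We define $\ell_j^{1/2}\zeta_j$ as the largest modulus of the sums
$$\sum_{t\in I}\xi_t\mathrm e(\omega t),\qquad\sum_{t\in I}\xi_ty_t^{-1}\mathrm e((\omega+\omega')t)$$
over intervals $I\subset I_j$ and $\omega,\omega'\in\Omega$. Doob's inequality gives $\mathbb E\zeta_j^2\le C$. If the functions $t\mapsto H_t(\omega)$ have supremum plus total variation at most $V$ on $I_j$, summation by parts gives
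$$\Big|\sum_{t\in I_j}\xi_t\sum_\omega c_\omega\mathrm e(\omega t)H_t(\omega)\Big|\le C\zeta_j\ell_j^{1/2}V. \tag{6.1}$$

**Lemma 6.1.** *For every $\varepsilon>0$ there are $c,C$ such that, with probability at least $1-\varepsilon$, for all $j$,*
$$b_j\le C\big(\|z\|_{I_j^*}+\ell_j^{-1/2}+\ell_j^{1/2}h(I_j^*)\big), \tag{6.2}$$
$$\sum_{t\in I_j}f_t(z_t)\ge c\|z\|_{I_j}^2-C\zeta_jb_j . \tag{6.3}$$

*Proof.* If $\hat h\ne0$, let $k$ be its last tap. Stationarity in this coordinate reads
$$\sum_{t=k}^Nu_{t-k}\frac{Y_t}{(\hat h*u)_t}=\sum_{t=k}^Nu_{t-k}.$$
For $t\ge k$ we have $(\hat h*u)_t\ge\|\hat h\|_1\inf u$. Hence $\|\hat h\|_1\le C\max_k(N-k+1)^{-1}\sum_{t=k}^NY_t$, which is bounded in probability by the Hájek–Rényi inequality. We work on an event where $\|v\|_1\le C$.

For $j=1$ and $j=J$, (6.2) is now trivial. For other $j$, let $\bar S_j$ be the average of $S_tv$ over $I_j$. Lemma 2.4(a) gives
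$$|\bar S_j|\le C\big(\ell_j^{-1/2}\|z\|_{I_j}+\ell_j^{-1}\big),$$
and likewise for the neighbouring blocks. We have $\bar S_{j+1}(0)-\bar S_{j-1}(0)=\sum_k\chi_kv_k$, where $0\le\chi\le1$, $\chi=1$ on $I_j$, and $\chi=0$ outside $I_j^*$. Nonnegativity of $\hat h$ gives $|v_k|\le v_k+2h_k$. Therefore
$$\sum_{k\in I_j}|v_k|\le|\bar S_{j+1}|+|\bar S_{j-1}|+2h(I_j^*).$$
Since $|S_tv|\le|\bar S_j|+\sum_{k\in I_j}|v_k|$ on $I_j$, (6.2) follows.

The ratios $z_t/y_t$ are bounded above, so $\log(1+z_t/y_t)\le z_t/y_t-c(z_t/y_t)^2$. Thus
$$f_t(z_t)\ge-\xi_tz_t+c(1+\xi_t)z_t^2/y_t .$$
Expand $z_t$ and $z_t^2$ by (2.3) and sum by parts. The terms containing $\xi_t$ are bounded by $C\zeta_j\ell_j^{1/2}(V_j+V_j^2)\le C\zeta_jb_j$. This proves (6.3). $\square$

**Theorem 6.2.** *Under Conditions 2.1 and 5.1, suppose that $\sum_k\sqrt k\,h_k<\infty$. Then*
$$E_N(\hat h-h)^2=O_P(\log N),\qquad\|\hat h-h\|_N=O_P\big(\mu_N(h)\sqrt{\log N}\big).$$

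*Proof.* Since $\ell_j\le C(1+k)$ for $k\in I_j^*$, we have $\sum_j\ell_j^{1/2}h(I_j^*)\le C$. So (6.2) gives
$$\sum_jb_j^2\le C\big(1+E_N(v)^2\big). \tag{6.4}$$
Summing (6.3) and using $F(\hat h)\le F(h)$, we get
$$E_N(v)^2\le C\Big(\sum\zeta_j^2\Big)^{1/2}\Big(\sum b_j^2\Big)^{1/2}.$$
Hence $E_N(v)^2\le C(1+\sum\zeta_j^2)=O_P(\log N)$. The second claim follows from (2.2). $\square$

For a constant input, Problem 2.2 is isotonic regression, where logarithmic risk bounds are known [19]. Under Condition 4.4(a), Theorem 6.2 shows that $\hat h$ is consistent at every response with at most $r$ taps as soon as $\log q'=o(q)$ along the convergents. This includes every irrational $\alpha$ that is not a Liouville number.

The logarithm counts the blocks on which $\hat h$ fits noise. To remove it we compare $\hat h$ with a response that fits the same noise on most blocks.

**Theorem 6.3.** *Assume Conditions 2.1, 4.4(b) and 5.1. Suppose that $h$ has at most $r$ taps and that $\sup_t\mathbb EY_t^4<\infty$. Then*
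$$\|\hat h-h\|_N=O_P\big(N^{-d/(2d+8)}\big).$$

*Proof.* Let $N$ be large and put $\tau=Q^{-1/d}$, so that $\tau^2\le(Q/N)^{1/2}$. Let $A$ be the set of taps of $h$, and define $i(k)$ and $\theta_k$ as in Lemma 4.5. Let $j_1$ be the index of the middle block, and let $j_0<j_1$ satisfy $\ell_{j_0}=Q$. For $j\ge j_0$ put $n_j=\min\{j-j_0,|j-j_1|\}$.

Divide each block with $j_0\le j<j_1$ into *cells* of length $Q$. For these blocks, enlarge $\zeta_j$ so that
$$\Big|\sum_{t\in I}\xi_t\mathrm e(\omega t)\Big|\le\zeta_j(\ell_jQ)^{1/4} \tag{6.5}$$
for all $\omega\in\Omega$ and all intervals $I$ inside a cell of $I_j$. The maximum over one cell has fourth moment at most $CQ^2$, and there are $\ell_j/Q$ cells. So we still have $\mathbb E\zeta_j^2\le C$.

We work on an event of probability arbitrarily close to one on which (6.2) and (6.3) hold, together with
$$\sum_jb_j^2\le C\log N,\qquad\sum_{t\in I_j}Y_t\le C\ell_j,\qquad\sum_{t\in I}Y_t\le C\ell_j^{3/4}Q^{1/4}\ \text{ for each cell }I\subset I_j. \tag{6.6}$$
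The first bound comes from (6.4) and Theorem 6.2. The other two follow from Chebyshev's inequality and a union bound.

*Step 1: reduction to two blocks.* Let $w$ be the restriction of $\hat h$ to the lags up to $\max I_{j_1}$. Then $|\Phi w-\Phi h|\le V_{j_1}$. Since $Q-1\in I_{j_0}$, we also have $\sum_{k\ge Q}w_k\le V_{j_0}+V_{j_1}$. Lemma 4.5 gives
$$\sum_{k\le\max I_{j_1}}|v_k|\le CQ^{-1/2}(b_{j_0}+b_{j_1}). \tag{6.7}$$
The later lags contribute at most $C\sum_{j>j_1}\ell_jV_j/N\le C(\log N/N)^{1/2}$ to $\|v\|_N$. It therefore suffices to show that $b_{j_0}+b_{j_1}=O_P(1)$.

*Step 2: a competitor.* Fix an integer $a$ with $1\le a\le a_*=\lfloor(j_1-j_0)/3\rfloor$. Call block $j$ *early* if $j_0+a<j<j_1-a$, *late* if $j>j_1+a$, and *discarded* otherwise. For $j\ge j_0$ with $n_j\ge a$, put
$$\psi_j=2^{(n_j-a)/16},\qquad R_a^2=\sum_{j\ge j_0,\ n_j\ge a}\psi_j^{-2}b_j^2 .$$
On these blocks $V_j\le R_a\psi_j\ell_j^{-1/2}$. Let $m$ be the mass of $\hat h$ on the early blocks, and $m_j$ its mass on the early blocks with index at least $j$. Summing geometric series gives, for early $j$,
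$$m_j\le CR_a\psi_j\ell_j^{-1/2},\qquad m\le CR_a\ell_{j_0+a}^{-1/2},\qquad m\tau^2\le CR_aN^{-1/2}. \tag{6.8}$$

By the transference theorem [17, Ch. V], any $Q$ consecutive multiples of a badly approximable $\alpha$ are $C\tau$-dense in the torus. For an early lag $k$ we can thus find lags $k'$ in its cell such that the points $(k'-i(k))\alpha$, reduced modulo $\mathbb Z^d$, lie within $C\tau$ of the origin, one in each open orthant. Their convex hull contains the origin. By Taylor's formula there is a probability vector $\pi^k$ on the cell with
$$|\Phi\pi^k-\Phi\delta_{i(k)}|\le C\tau^2 .$$
Define
$$g'=\sum_{k\text{ early}}\hat h_k(\pi^k-\delta_{i(k)}),\qquad g=h+g'+\sum_{k\text{ late}}\hat h_k\delta_k,\qquad x=(g-h)*u .$$
Then $|\Phi g'|\le Cm\tau^2$. By (6.6), $m\le C(\log N/Q)^{1/2}$. So for large $N$ we have $g\ge0$ and $x_t\ge-y_t/2$. In particular
$$\sum_tf_t(z_t)\le\sum_tf_t(x_t). \tag{6.9}$$
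Below, $X_a$ denotes a variable of the form $1+\sum_j\gamma_j\zeta_j^2$, with deterministic $\gamma_j\ge0$ and $\sum_j\gamma_j\le Ca$. Thus $\mathbb EX_a\le Ca$.

*Step 3: discarded blocks.* On a block with $j\le j_0+a$, the supremum plus total variation of $S_t(g-h)$ is at most $Cm$. On a block with $|j-j_1|\le a$, $S_t(g-h)$ equals $\Phi g'$. Use $f_t(x_t)\le-\xi_tx_t+CY_tx_t^2$, together with (6.1), (6.6) and (6.8). The resulting series are geometric, and
$$\sum_{j\text{ discarded}}\ \sum_{t\in I_j}f_t(x_t)\le C(R_a^2+X_a). \tag{6.10}$$

*Step 4: early and late blocks.* On an early block, $|S_t(g-h)|\le C(m_j+m\tau^2)$. On a late block it is at most $Cm\tau^2+\sum_{j_1+a<j'\le j}V_{j'}$. In both cases
$$|x_t|\le CR_a\psi_j\ell_j^{-1/2},\qquad t\in I_j. \tag{6.11}$$
Put $\Delta=z-x$. Since $f_t'(x)=-\xi_t+Y_tx/(y_t(y_t+x))$, convexity gives
$$f_t(z_t)-f_t(x_t)\ge-\xi_t\Delta_t-CY_t|x_t||\Delta_t| . \tag{6.12}$$
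We claim that on these blocks
$$\Big|\sum_{t\in I_j}\xi_t\Delta_t\Big|\le CR_a\psi_j^{-3}\zeta_j,\qquad\sum_{t\in I_j}Y_t|\Delta_t|\le CR_a\psi_j^{-3}\ell_j^{1/2}. \tag{6.13}$$
Write $\Delta=\Delta'+\Delta''$, where
$$\Delta''_t=\sum_{k\text{ early}}\hat h_k\sum_{k'}\pi^k_{k'}\,\bar u_{t-k'}(\mathbf 1_{k\le t}-\mathbf 1_{k'\le t}).$$
Each term of $\Delta''$ is supported on an interval inside one cell, and the weights of the terms in $I_j$ add up to at most $V_j$. As $(Q/\ell_j)^{1/4}\le\psi_j^{-4}$ on early blocks, (6.5) and (6.6) give (6.13) for $\Delta''$.

The other part has the form $\Delta'_t=\sum_\omega c_\omega\mathrm e(\omega t)H_t(\omega)$. On the late blocks $H_t$ is constant, with
$$|H_t|\le V_{j_1+a}+Cm\tau^2\le CR_a\ell_{j_1+a}^{-1/2}.$$
At the last early time $t_*$ we have $H_{t_*}=S_{t_*}v-\Phi g'$, so $|H_{t_*}|\le CR_a\ell_{j_1-a}^{-1/2}$. At an early time $k$ the increment of $H$ is $\hat h_k(\Phi\delta_k-\Phi\pi^k)$, whose norm is at most $C\hat h_k(|\theta_k|+\tau^2)$. Testing with $P_A$ gives
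$$\sum_{k\le t_*}\hat h_k|\theta_k|^2\le C|S_{t_*}v|\le CR_a\ell_{j_1-a}^{-1/2}.$$
By Cauchy–Schwarz and (6.8), the variation of $H$ from the start of an early block $I_j$ up to $t_*$ is at most $CR_a\psi_j^{1/2}(\ell_j\ell_{j_1-a})^{-1/4}$. Moreover $(\ell_j/\ell_{j_1-a})^{1/4}\le\psi_j^{-4}$.

On every early or late block, $H$ therefore has supremum plus total variation at most $CR_a\psi_j^{-3}\ell_j^{-1/2}$. Now (6.1) and (6.6) give (6.13) for $\Delta'$, and the claim is proved.

Since $\sum\psi_j^{-2}\le C$, inequalities (6.11)–(6.13) yield
$$\sum_{j\text{ early or late}}\ \sum_{t\in I_j}\big(f_t(z_t)-f_t(x_t)\big)\ge-C(R_a^2+X_a). \tag{6.14}$$

*Step 5: summation over $a$.* Put $B_a=\sum_{j\ge j_0,\ n_j\le a}b_j^2$. By (6.7), $b_j\le C2^{-(j_0-j)/2}B_a^{1/2}$ for $j<j_0$. Combining (6.3), (6.9), (6.10) and (6.14), we obtain
$$\sum_{j\text{ discarded}}\|z\|_{I_j}^2\le C\big(R_a^2+X_a+(X_aB_a)^{1/2}\big).$$
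By (6.2), the terms of $B_a$ with $n_j<a$ add up to at most $C$ times one plus the left side. Those with $n_j=a$ add up to at most $R_a^2$. Hence
$$B_a\le C(R_a^2+X_a),\qquad1\le a\le a_*, \tag{6.15}$$
with $C$ independent of $a$.

We conclude with a form of the hole-filling argument of elliptic regularity theory. For $0<\gamma\le1/16$ let $T=\sum_{j\ge j_0}2^{-\gamma n_j}b_j^2$. Interchanging sums gives
$$\sum_{a=1}^{a_*}2^{-\gamma a}R_a^2\le CT,\qquad\sum_{a=1}^{a_*}2^{-\gamma a}B_a\ge\frac{T/2-2^{-\gamma a_*}\sum_jb_j^2}{1-2^{-\gamma}},$$
with $C$ independent of $\gamma$. For $\gamma$ small, the term $CT$ can be absorbed on the left of the weighted sum of (6.15). This gives
$$T\le C\Big(\sum_{a\le a_*}2^{-\gamma a}X_a+2^{-\gamma a_*}\log N\Big).$$
The first term has bounded expectation. The second tends to zero because $a_*\ge c\log N$. Thus $b_{j_0}^2+b_{j_1}^2\le T=O_P(1)$, and Step 1 completes the proof. $\square$

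**Remark 6.4.** We have not determined whether the factor $\sqrt{\log N}$ in Theorem 6.2 can be removed for frequencies that are not badly approximable. Under Condition 4.4(a), the estimator $h^\circ$ of Theorem 5.3 attains the exact rate for those frequencies too.
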